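\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\one}{\mathbf{1}}

\title{Cavity approach to mean-variance portfolio optimization\\ with fat-tailed returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markowitz problem for $N$ assets estimated from $T$ observations, with $N/T\to r<1$. The returns are arbitrary invertible linear combinations of independent symmetric factors, which may have jumps, an infinite variance or no mean. We determine the in-sample and the out of sample risk rigorously along the whole efficient frontier. The Gaussian law $1/(1-r)$ for the estimation error is a special case. If no factor dominates the optimal portfolio, it is replaced by a function $q(r)$ that does not depend on the covariance matrix, and that we compute explicitly for power-law tails. We prove that $q(r)$ is finite for all $r<1$, that it exceeds $1/(1-r)$ outside the Gaussian class, and that $(1-r)q(r)\to1$ as $r\to1$. The critical point, the critical index and the critical amplitude are therefore universal. For a fixed symmetric distribution of the factors, the law $1/(1-r)$ holds for all covariance matrices if and only if this distribution is attracted to the normal law.
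\end{abstract}

\section{Introduction}

The portfolio selection rule of Markowitz \cite{Markowitz} requires means and covariances, and these have to be estimated from data. When the number $N$ of assets is comparable to the length $T$ of the sample, the resulting error is large. Pafka and Kondor \cite{PK} measured it by the ratio $q_0$ between the true variance of the estimated optimum and that of the true optimum. For Gaussian returns, Varga-Haszonits, Caccioli and Kondor \cite{VCK} found by the replica method that $q_0$ tends to $1/(1-r)$ when $N/T\to r<1$, whatever the covariance matrix and the target return, and that the in-sample variance is $1-r$ times the true one. They conjectured that the critical point stays at $r=1$ for other distributions. They also suggested that the idealized Gaussian model should bound the error from below.

Much is known rigorously. For Gaussian returns there are exact finite sample distributions \cite{OS,KS}. El Karoui \cite{EK1,EK2} treated Gaussian and elliptical returns in high dimension. For independent factors the Gaussian asymptotics persists under slightly more than four moments \cite{BPS,BHOP}, and Tikhomirov \cite{Tik} showed that two moments suffice for the smallest eigenvalue of the sample covariance matrix to have its Gaussian limit. Recent universality theorems for resolvents \cite{MM} and for constrained least squares \cite{KoS} allow dependent coordinates. In all these settings quadratic forms in the observations concentrate, at least once a common volatility is fixed. This fails when the variance is infinite. It also fails when prices with jumps are sampled at high frequency, even if all moments are finite.

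The spectra of random matrices with such entries were first studied by Cizeau and Bouchaud \cite{CB} with the cavity method. Their approach was made rigorous in \cite{BAG,BDG,BCC}, where \cite{BDG} covers sample covariance matrices, and it was extended to infinitely divisible limits in \cite{BGM,Jung}. These results concern the resolvent away from the spectrum. The Markowitz problem involves the inverse matrix and its square, and for power-law tails the smallest eigenvalue tends to zero on the scale of the bulk \cite{BLX,Han}. The limiting spectrum thus does not by itself show that $q_0$ stays finite for any $r>0$.

In this paper we solve the problem for symmetric factors without a moment assumption. We need only that the sample variance of a factor has a limit distribution and is rarely close to zero. The inverse sample covariance matrix then acts on fixed vectors like a diagonal matrix with independent random entries. This gives the in-sample and the out of sample risk for every covariance matrix and every target return (Theorem \ref{th:frontier}). If the risk of the optimal portfolios is spread over many factors, then at the global minimum, and along the whole frontier in the scaling of \cite{VCK}, the error $q_0$ converges to a finite number $q(r)$ that does not depend on the covariance matrix. We prove that
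\[
q(r)\ge\frac1{1-r},\qquad \lim_{r\to1}\,(1-r)\,q(r)=1,
\]
with a strict inequality outside the Gaussian class (Theorems \ref{th:lower} and \ref{th:critical}). This confirms both expectations of \cite{VCK} for these models, and shows that the amplitude of the divergence is universal too. For tails of index $\alpha<2$ we obtain a closed formula for $q(r)$, which reduces to $1/(1-r)$ at $\alpha=2$ (Theorem \ref{th:stable}). If one factor dominates, $q_0$ remains random in the limit. This leads to a necessary and sufficient condition for the law of \cite{VCK} among all symmetric distributions (Theorem \ref{th:iff}).

The cavity equations that we start from are of the type derived in \cite{BDG,BCC,Jung}, and we claim no novelty for them. The new steps are a bound on inverse moments that allows them to be used at the origin, an inequality for the second inverse moment, and their analysis near $r=1$. Our limits hold in probability, which is the natural notion when the sample covariance matrix can be singular with positive probability. The limit $N\to\infty$ is always taken before $r\to1$.

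Sec.~2 describes the model and reduces the problem to a few quadratic forms. Sec.~3 contains the derivations, each followed by the theorem it proves. Sec.~4 summarizes the results.

\section{The Markowitz problem with fat-tailed returns}

The return on asset $i$ in period $t$ is
\begin{equation}
x_{it}=\mu_i+\sqrt T\sum_{j=1}^N D_{ij}z_{jt}.\label{eq:model}
\end{equation}
Here $D$ is any invertible matrix, the $\mu_i$ are not all equal, and the factors $z_{jt}$ are independent copies of a symmetric random variable $z$. The matrix $D$, the $\mu_i$ and the law of $z$ may depend on $N$, and $N/T\to r\in(0,1)$ as $N\to\infty$. We put $\sigma=DD^\top$. If $T\,\E z^2=1$, this is the covariance matrix of the returns. In general it is their scale matrix, and we keep the name.

The law of $z$ enters through the increasing concave function
\[
\psi_N(s)=T\big(1-\E e^{-sz^2}\big),\qquad s\ge0 .
\]
We make two assumptions.
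\begin{itemize}
\item[(A1)] $\psi_N(s)\to\psi(s)<\infty$ for every $s>0$, and $\psi(0+)=0$.
\item[(A2)] For every $p>0$, $\ \sup_N\sup_{1\le s\le N}s^pe^{-\psi_N(s)}<\infty$.
\end{itemize}
The first says that $\sum_tz_{1t}^2$ has a limit law, with Laplace transform $e^{-\psi}$. By the L\'evy--Khintchine formula,
\[
\psi(s)=cs+\int_0^\infty(1-e^{-s\xi})\,\Pi(d\xi),\qquad c\ge0,\quad\int\min(\xi,1)\,\Pi(d\xi)<\infty .
\]
We call the case $\Pi=0$ the Gaussian class. The second assumption keeps $\sum_tz_{1t}^2$ away from zero. Some condition of this kind is needed: if $\Prob(z\ne0)=1/T$, a positive fraction of the factors never move, and the problem is degenerate for every $r>0$. For later use we note that $\min(x,1)\le2(1-e^{-x})$ gives
\begin{equation}
T\,\E\min(z^2/L^2,1)\le2\psi_N(L^{-2}),\qquad L>0.\label{eq:tail}
\end{equation}
The letter $K$ denotes positive constants that do not depend on $N$.

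There are two main examples. In the first, $z=U/\ell_N$, where $U$ is a fixed symmetric variable in the domain of attraction of a stable law of index $\alpha\in(0,2]$. This covers every symmetric law with a finite nonzero variance, all Student laws and all symmetric stable laws. The factor $\ell_N/\sqrt T$ is absorbed into $D$. The function $1-\E e^{-sU^2}$ varies regularly at $0$ with index $\alpha/2$ \cite[Cor.~8.1.7]{BGT}. If $\ell_N$ is fixed by $\psi_N(1)=1$, then (A1) holds with $\psi(s)=s^{\alpha/2}$. Concavity gives $\ell_N^2\ge T/K$, so Potter's bounds \cite[Thm.~1.5.6]{BGT} give $\psi_N(s)\ge s^{\alpha/4}/K$ for $1\le s\le N$. This implies (A2).

In the second example, $z$ is the increment over a time $1/T$ of a symmetric L\'evy process with Brownian variance $c>0$. The sum of squares converges to the quadratic variation, so (A1) holds, and $\Pi$ is the intensity of the squared jumps. Assumption (A2) follows from $\E e^{-sz^2}\le(1+2cs/T)^{-1/2}$. Here the variance can be finite although $\Pi\ne0$.

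The true optimum $w^*$ minimizes $w^\top\sigma w$ subject to $\sum_iw_i=1$ and $\sum_iw_i\mu_i=\mu$. The estimated optimum $\hat w^*$ solves the same problem with the sample means and the centred sample covariance matrix, normalized by $1/T$. We write $\sigma^{*2}(\mu)$ and $\hat\sigma^{*2}(\mu)$ for the two minima, and
\begin{equation}
q_0=\frac{\hat w^{*\top}\sigma\hat w^*}{w^{*\top}\sigma w^*}.
\end{equation}
The \emph{global minimum} is the same pair of problems without the constraint on the return. There $q_0-1=(\hat w^*-w^*)^\top\sigma(\hat w^*-w^*)/w^{*\top}\sigma w^*$ is the relative squared error of the weights, so $q_0$ remains meaningful when the variance is infinite.

As in \cite{Merton,VCK}, let $A=\sum_{ij}\sigma^{-1}_{ij}$, $B=\sum_{ij}\sigma^{-1}_{ij}\mu_j$ and $C=\sum_{ij}\sigma^{-1}_{ij}\mu_i\mu_j$. Put $\Theta=C-B^2/A>0$ and
\[
a_i=\frac1{\sqrt A}\sum_jD^{-1}_{ij},\qquad b_i=\frac1{\sqrt\Theta}\sum_jD^{-1}_{ij}\Big(\mu_j-\frac BA\Big),\qquad k=\Big(\frac1{\sqrt A},\ \frac{\mu-B/A}{\sqrt\Theta}\Big)^{\!\top}.
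\]
The vectors $a$ and $b$ are orthonormal. In the variable $v=D^\top w$ the true variance is $|v|^2$ and the true constraints are $a\cdot v=k_1$, $b\cdot v=k_2$. Hence $\sigma^{*2}(\mu)=|k|^2$. We call the model \emph{diffuse} if $\max_i(a_i^2+b_i^2)\to0$, that is, if no factor carries a finite share of the risk of a frontier portfolio. At the global minimum only $a$ matters, and $D=I$, for instance, gives $a_i=N^{-1/2}$. The calculation in \cite{VCK} assumes $1/\Theta=O(1/N)$. We allow any $\Theta$.

Let $Z=(z_{it})$ be the $N\times T$ matrix of factors, $e=(1,\dots,1)^\top/\sqrt T$, and
\[
S=ZZ^\top,\qquad y=Ze,\qquad S_c=S-yy^\top .
\]
The sample problem is to minimize $v^\top S_cv$ subject to $V^\top v=k$, where $V$ has the columns $a$ and $b+y/\sqrt\Theta$. If $S_c$ and $M_1$ below are invertible, its solution is $S_c^{-1}VM_1^{-1}k$, and
\begin{equation}
\hat\sigma^{*2}(\mu)=k^\top M_1^{-1}k,\qquad q_0=\frac{k^\top M_1^{-1}M_2M_1^{-1}k}{|k|^2},\qquad M_j=V^\top S_c^{-j}V.\label{eq:exact}
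\end{equation}
At the global minimum the same formulae hold with $V=a$ and $k=A^{-1/2}$.

\section{Estimation error and the cavity method}

We first study $(S+\lambda)^{-1}$ for $\lambda>0$, and then show that $\lambda$ can be sent to zero. Assumptions (A1) and (A2) are in force up to the end of Subsection \ref{sec:stable}.

\subsection{The cavity equations}\label{sec:cavity}

The derivation follows \cite{BAG,BDG,BCC}. We include it because we need the joint law at several values of $\lambda$, for a general $\psi$. Put
\[
R=(S+\lambda)^{-1},\qquad P=\lambda(Z^\top Z+\lambda)^{-1}=I-Z^\top RZ .
\]
Let $\zeta$ be the first row of $Z$, and $z_t$ its $t$-th column. A prime on a matrix means that the first row of $Z$ has been deleted, and $R_1$ is $R$ with the first column of $Z$ deleted. Schur's formula gives
\begin{equation}
\frac1{R_{11}}=\lambda+\zeta^\top P'\zeta,\qquad\frac1{P_{11}}=1+z_1^\top R_1z_1.\label{eq:schur}
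\end{equation}

As functions of $\lambda$, both $R_{11}$ and $P_{11}/\lambda$ have the form $\int(x+\lambda)^{-1}\varpi(dx)$, with $\varpi$ a measure of mass at most $1$ on $[0,\infty)$. Such measures form a compact set in the vague topology. The value and the derivatives of the integral at a fixed $\lambda>0$ are bounded continuous functions on this set. We pass to a subsequence along which $R_{11}$ and $P_{11}$ converge in law to random functions $X(\lambda)$ and $g(\lambda)$.

Deleting a row or a column of $Z$ changes $R$ and $P$, padded with zeros where necessary, by matrices of rank at most one and of norms at most $1/\lambda$ and $1$. So the diagonals of $R$, $R^2$ and $P$ change by at most $1/\lambda$, $2/\lambda^2$ and $1$ in $\ell_1$ norm. By the Efron--Stein inequality, the empirical average of a Lipschitz function of these diagonal entries, at finitely many values of $\lambda$, has variance $O(1/N)$. The entries are exchangeable. Their empirical distributions therefore converge in probability to the limit laws of a single entry, also after the deletion of a fixed number of rows or columns.

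The off-diagonal terms in \eqref{eq:schur} are negligible. By \eqref{eq:tail}, all $|\zeta_t|$ are at most $L$ except with probability $2\psi(L^{-2})+o(1)$, which is small for large $L$. After truncation at $L$ the $\zeta_t$ are centred with variance $O(1/T)$, and $\sum_{s\ne t}\zeta_s\zeta_tP'_{st}$ has second moment $O(T^{-2}\,\E\Tr P'^2)=O(1/T)$. For the diagonal terms and any $\theta_j\ge0$,
\[
\E\exp\Big(-\sum_{j,t}\theta_j\zeta_t^2P'_{tt}(\lambda_j)\Big)=\E\prod_t\Big[1-\frac1T\psi_N\Big(\sum_j\theta_jP'_{tt}(\lambda_j)\Big)\Big]\to e^{-\E\psi(\sum_j\theta_jg(\lambda_j))},
\]
because the monotone functions $\psi_N$ converge locally uniformly. The second form in \eqref{eq:schur} is treated in the same way, with an extra factor $r$ in the exponent.

To write down the result, let $f\ge0$ be a random variable with finite mean. Let $f_n$ be independent copies of it, and $\xi_n$ the points of an independent Poisson process of intensity $\Pi$. We define
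\begin{equation}
\langle f\rangle=c\,\E f+\sum_n\xi_nf_n,\qquad\text{so that}\qquad\E e^{-\langle f\rangle}=e^{-\E\psi(f)}.\label{eq:laplace}
\end{equation}
For jointly defined variables we use the same points and joint copies. The symbol $\langle f\rangle_r$ denotes the same object with $(rc,r\Pi)$ in place of $(c,\Pi)$. We have shown that
\begin{equation}
\frac1{X(\lambda)}\overset d=\lambda+\langle g(\lambda)\rangle,\qquad\frac1{g(\lambda)}\overset d=1+\langle X(\lambda)\rangle_r,\label{eq:cavity}
\end{equation}
each as an identity between random functions of $\lambda$.

These equations obey a sum rule. Let
\[
F(t)=ct+\int\frac{\xi t}{1+\xi t}\,\Pi(d\xi),\qquad W(t)=tF'(t).
\]
Both functions are continuous, and $0<W\le F\le\psi$ on $(0,\infty)$. Mecke's formula \cite[Thm.~4.1]{LP} says that the expectation of a sum over the points of a Poisson process is obtained by adding one independent point and integrating against the intensity. Let $\varrho\ge0$, and suppose that $G=1/(\varrho+\langle f\rangle)$ is finite. Adding a point $(\xi,f)$ turns $G$ into $G/(1+\xi fG)$. Since $1-\varrho G=G\langle f\rangle$, we get
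\begin{equation}
\E[1-\varrho G]=\E F(Gf),\label{eq:mecke}
\end{equation}
with $G$ and $f$ independent on the right. For $\langle f\rangle_r$ the right side is multiplied by $r$. Applying this to both equations \eqref{eq:cavity}, we see that every solution satisfies
\begin{equation}
\E g(\lambda)=1-r+r\lambda\,\E X(\lambda).\label{eq:sumrule}
\end{equation}

Uniqueness now follows by combining monotonicity with the sum rule, a device known from the theory of matchings (see e.g.\ \cite{Salez}). Fix $\lambda_1,\dots,\lambda_m$. By \eqref{eq:cavity} and \eqref{eq:laplace}, the law of $(g(\lambda_j))_j$ is a weakly continuous function of the law of $(X(\lambda_j))_j$, and conversely. Both maps reverse the stochastic order. Iterating them from the largest possible value $X(\lambda_j)=1/\lambda_j$ gives a monotone sequence. Its limit $(X^+,g^-)$ is a solution, and $X\le X^+$, $g\ge g^-$ stochastically for every solution $(X,g)$. By \eqref{eq:sumrule}, $\E X\le\E X^+$ implies $\E g\le\E g^-$. So all the means agree, and ordered laws with equal means coincide. Hence \eqref{eq:cavity} has a unique solution, and the convergence holds along the full sequence.

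\subsection{The small eigenvalues}

We now construct an event $\Omega$, invariant under permutations and sign changes of the rows and of the columns of $Z$, on which $S$ is invertible and such that
\begin{equation}
\Prob(\Omega)\to1,\qquad\E\big[\one_\Omega\Tr S^{-3}\big]\le KN.\label{eq:third}
\end{equation}

Discarding observations can only decrease $S$, and for $r<1$ some can be spared. Let $\delta=(1-r)/4$, and choose $L$ with $2\psi(L^{-2})<\delta$. Call a period quiet if all $N$ entries of its column are at most $L$ in absolute value. By \eqref{eq:tail}, a period is quiet with probability at least $1-\delta$ for large $N$. So the event $\Omega_0$ that at least $\bar T=\lceil(1+r)T/2\rceil$ periods are quiet has probability tending to one. On $\Omega_0$ we keep the first $\bar T$ quiet columns. Given the set of quiet periods, their entries are independent copies of $\bar z$, the variable $z$ conditioned on $|z|\le L$. Until the last paragraph of this subsection, $Z$, $R$, $P$ and $\zeta$ refer to this smaller matrix. We have
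\[
\bar\psi(s):=T\big(1-\E e^{-s\bar z^2}\big)\ge\psi_N(s)-1 .
\]
All moments of $|\zeta|^2$ are bounded, since it is a sum of independent variables in $[0,L^2]$ with bounded total mean.

Let $Q$ be a fixed orthogonal projection in $\mathbb R^{\bar T}$ of rank at least $\delta T$. Following Rudelson and Vershynin \cite{RV}, we estimate $|Q\zeta|$ by the Brascamp--Lieb inequality. In its geometric form \cite{Ball}, written for the Gaussian measure, it states the following. If $u_t$ are unit vectors, $c_t>0$, $\sum_tc_tu_tu_t^\top=Q$, and $\gamma$ is a standard Gaussian vector, then
\[
\E\prod_tf_t(u_t\cdot\gamma)^{c_t}\le\prod_t\big(\E f_t(\gamma_1)\big)^{c_t}\qquad\text{for measurable }f_t\ge0 .
\]
We take $c_t=Q_{tt}\le1$, omitting the indices with $Q_{tt}=0$, and let $u_t$ be the normalized $t$-th column of $Q$. Let $\chi$ be the characteristic function of $\bar z$, and $f_t(x)=|\chi(\sqrt{2sc_t}\,x)|\le1$. Then
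\[
\E e^{-s|Q\zeta|^2}=\E\prod_t\chi\big(\sqrt{2s}\,(Q\gamma)_t\big)\le\prod_t\big(\E f_t(\gamma_1)\big)^{c_t}.
\]
For independent copies $\bar z_1,\bar z_2$, symmetry gives $|\bar z_1+\bar z_2|\ge|\bar z_1|$ with probability at least $1/2$, given $\bar z_1$. Together with the concavity of $\bar\psi$ this yields
\[
\big(\E f_t(\gamma_1)\big)^2\le\E f_t(\gamma_1)^2=\E e^{-sc_t(\bar z_1+\bar z_2)^2}\le1-\frac{\bar\psi(sc_t)}{2T}\le1-\frac{c_t\bar\psi(s)}{2T}.
\]
Since $\sum_tc_t^2\ge\delta^2T$, we obtain $\E e^{-s|Q\zeta|^2}\le e^{-\delta^2\bar\psi(s)/4}$.

Now set $\lambda=1/N$. The matrix $P'$ dominates the projection onto the kernel of $Z'$. This projection is independent of $\zeta$, and its rank is at least $\delta T$ for large $N$. By \eqref{eq:schur}, for every $p>0$,
\begin{equation}
\E R_{11}^p\le\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-s/N}e^{-\delta^2(\psi_N(s)-1)/4}\,ds\le K_p.\label{eq:diag}
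\end{equation}
Here we used (A2) for $s\le N$, and $\psi_N(s)\ge\psi_N(N)$ with (A2) for $s>N$.

The diagonal of $R$ controls that of $R^3$. Block inversion gives $R=(0\oplus R')+R_{11}uu^\top$ with $u=(1,-R'Z'\zeta)$, and the first column of $R$ is $R_{11}u$. Hence
\begin{equation}
(R^3)_{11}=R_{11}^2\,\zeta^\top H_2\zeta+R_{11}^3\big(1+\zeta^\top H_1\zeta\big)^2,\qquad H_j=Z'^\top R'^{\,j+1}Z'.\label{eq:cube}
\end{equation}
The nonzero eigenvalues of $H_j$ are $x/(x+\lambda)^{j+1}\le(x+\lambda)^{-j}$, with $x$ an eigenvalue of $Z'Z'^\top$. So $\Tr H_2^{3/2}$ and $\Tr H_1^3$ are at most $\Tr R'^3\le\Tr R^3$. If $H\succeq0$ is independent of $\zeta$ and $p\ge1$, Jensen's inequality and the symmetry of $\zeta$ give
\[
\E(\zeta^\top H\zeta)^p\le\E\big[|\zeta|^{2p-2}\zeta^\top H^p\zeta\big]=\E|\zeta|^{2p}\,\frac{\E\Tr H^p}{\bar T}.
\]
Let $m_3=\E(R^3)_{11}=\E\Tr R^3/N$, which is finite since $\lambda>0$. H\"older's inequality with exponents $3$ and $3/2$ in \eqref{eq:cube}, and \eqref{eq:diag} with $p=6$ and $p=9$, give $m_3\le K(1+m_3)^{2/3}$. So $m_3$ is bounded.

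For the original matrix this shows that $\E[\one_{\Omega_0}\Tr(S+1/N)^{-3}]\le KN$. Let $\Omega$ be the part of $\Omega_0$ where $S\succeq I/N$. On the rest of $\Omega_0$ the trace exceeds $N^3/8$, which has probability $O(N^{-2})$. On $\Omega$ we have $S^{-3}\preceq8(S+1/N)^{-3}$. This proves \eqref{eq:third}.

\subsection{The error along the efficient frontier}

Put $Y(\lambda)=-dX/d\lambda$ and $h(\lambda)=dg/d\lambda$. By the integral representation, $X$, $Y$ and $h$ increase and $g$ decreases as $\lambda\downarrow0$. Unless stated otherwise, these letters without an argument denote the limits at $\lambda=0$. By \eqref{eq:third}, $\E[\one_\Omega(S^{-j})_{11}]\le K$ for $j=1,2,3$. Monotone convergence then shows that
\begin{equation}
m_1=\E X,\qquad m_2=\E Y,\qquad q(r)=\frac{m_2}{m_1^2}\label{eq:defq}
\end{equation}
are finite. They depend only on $\psi$ and $r$. Differentiating \eqref{eq:cavity} term by term gives
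\begin{equation}
\frac Y{X^2}\overset d=1+\langle h\rangle,\qquad\frac h{g^2}\overset d=\langle Y\rangle_r,\label{eq:derivative}
\end{equation}
jointly with \eqref{eq:cavity}. By monotone convergence, \eqref{eq:cavity} and \eqref{eq:derivative} also hold at $\lambda=0$. In particular $X$, $Y$ and $g$ are strictly positive. From \eqref{eq:sumrule},
\begin{equation}
\E g=1-r,\qquad\E h=rm_1.\label{eq:means}
\end{equation}

We first show that $Z$ can be coupled with independent copies $(X_i,Y_i)$ of $(X,Y)$ so that, uniformly in deterministic unit vectors $u$ and $v$,
\begin{equation}
\E\Big|\one_\Omega\,u^\top S^{-1}v-\sum_iu_iv_iX_i\Big|\to0,\qquad\E\Big|\one_\Omega\,u^\top S^{-2}v-\sum_iu_iv_iY_i\Big|\to0.\label{eq:diagonallaw}
\end{equation}
For $j=1,2$, the matrix $\Delta=\one_\Omega(S^{-j}-R^j)$ satisfies $0\preceq\Delta\preceq j\lambda\one_\Omega S^{-j-1}$. By the symmetries of the rows, its expectation is a multiple of the identity. Therefore
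\begin{equation}
\E|u^\top\Delta v|\le K\lambda,\qquad\E\Delta_{ii}\le K\lambda.\label{eq:ridge}
\end{equation}
Sign changes of the rows also show that the entries $(R^j)_{il}$, $i<l$, are orthogonal in $L^2$. Each has second moment at most $\lambda^{-2j}/(N-1)$. So the off-diagonal part of $u^\top R^jv$ has second moment at most $2\lambda^{-2j}/(N-1)$. Letting $N\to\infty$ and then $\lambda\to0$ in \eqref{eq:ridge}, we see that the off-diagonal part of $\one_\Omega u^\top S^{-j}v$ tends to zero in $L^1$.

For the diagonal part, let $d_i=\one_\Omega\big((S^{-1})_{ii},(S^{-2})_{ii}\big)$. By Subsection \ref{sec:cavity} and \eqref{eq:ridge}, the expected Wasserstein distance of order one between the empirical distribution of the $d_i$ and the law of $(X,Y)$ tends to zero. The same is true for an independent sample of size $N$ from this law. Reorder that sample so as to minimize $\sum_i|d_i-(X_i,Y_i)|$, choosing uniformly among the minimizing orders. Then the sequence $(d_i,X_i,Y_i)_i$ is exchangeable. An exchangeable rearrangement of an i.i.d.\ sample is again i.i.d., and $\E|d_i-(X_i,Y_i)|$ tends to zero and does not depend on $i$. Since $\sum_i|u_iv_i|\le1$, this proves \eqref{eq:diagonallaw}.

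Next we treat the sample mean. Condition on the columns of $Z$ up to their signs. This fixes $S$ and $\Omega$, and $y=T^{-1/2}\sum_t\pm z_t$ has independent signs and covariance matrix $S/T$. For $j=1,2$ we get
\[
\E\big[\one_\Omega(u^\top S^{-j}y)^2\big]=\frac1T\,\E\big[\one_\Omega u^\top S^{1-2j}u\big]\le\frac KT .
\]
Moreover $y^\top S^{-j}y$ has conditional mean $\Tr S^{1-j}/T$ and conditional variance at most $2\Tr S^{2-2j}/T^2$. So $y^\top S^{-1}y\to r$ and $y^\top S^{-2}y\to rm_1$ in probability. As $r<1$, the matrix $S_c$ is invertible with probability tending to one, and
\[
S_c^{-1}u=S^{-1}u+\frac{y^\top S^{-1}u}{1-y^\top S^{-1}y}\,S^{-1}y,\qquad S_c^{-1}y=\frac{S^{-1}y}{1-y^\top S^{-1}y}.
\]
Thus $u^\top(S_c^{-j}-S^{-j})v$ and $u^\top S_c^{-j}y$ tend to zero in probability, while $y^\top S_c^{-1}y\to r/(1-r)$ and $y^\top S_c^{-2}y\to rm_1/(1-r)^2$.

With $p_i=(a_i,b_i)^\top$ and $E_2=\mathrm{diag}(0,1)$, define
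\begin{equation}
\mathcal M_1=\sum_iX_i\,p_ip_i^\top+\frac r{(1-r)\Theta}E_2,\qquad\mathcal M_2=\sum_iY_i\,p_ip_i^\top+\frac{rm_1}{(1-r)^2\Theta}E_2.\label{eq:limitM}
\end{equation}
Let $J=\mathrm{diag}\big(1,\sqrt{\Theta/(1+\Theta)}\big)$. We have shown that $J(M_j-\mathcal M_j)J\to0$ in probability, whatever the behaviour of $\Theta$. The matrices $J\mathcal M_jJ$ are bounded in probability. So are their inverses. Indeed, $\sum_ip_ip_i^\top=I$ gives
\[
\sum_iX_ip_ip_i^\top\succeq\eta\Big(1-\sum_i|p_i|^2\one_{X_i<\eta}\Big)I ,
\]
where the last sum has mean $2\Prob(X<\eta)$, which is small for small $\eta$. The same holds for $Y$, and $J^2+E_2/(1+\Theta)=I$. We may therefore replace $M_j$ by $\mathcal M_j$ in \eqref{eq:exact}, with a relative error that vanishes uniformly in $k$. In a diffuse model the two sums in \eqref{eq:limitM} tend to $m_1I$ and $m_2I$, by the law of large numbers for weighted sums.

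We write $\simeq$ when the ratio of the two sides tends to $1$ in probability, uniformly in $\mu$. We have proved the following.

\begin{theorem}\label{th:frontier}
Assume (A1), (A2) and $0<r<1$, and let $D$ and the $\mu_i$ be arbitrary. With probability tending to one, the sample problem has a unique solution for every $\mu$. The sample can be coupled with independent copies $(X_i,Y_i)$ of the pair determined by \eqref{eq:cavity} so that
\[
\hat\sigma^{*2}(\mu)\simeq k^\top\mathcal M_1^{-1}k,\qquad q_0\simeq\frac{k^\top\mathcal M_1^{-1}\mathcal M_2\mathcal M_1^{-1}k}{|k|^2}.
\]
At the global minimum,
\begin{equation}
\frac{\hat\sigma^{*2}}{\sigma^{*2}}\simeq\frac1{\sum_ia_i^2X_i},\qquad q_0\simeq\frac{\sum_ia_i^2Y_i}{\big(\sum_ia_i^2X_i\big)^2}.\label{eq:global}
\end{equation}
The numbers \eqref{eq:defq} are finite. In a diffuse model, with $\rho=r/((1-r)m_1)$,
\begin{align*}
\hat\sigma^{*2}(\mu)&\simeq\frac1{m_1}\Big[\frac1A+\frac{(\mu-B/A)^2}{\Theta+\rho}\Big],\\
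q_0\,\sigma^{*2}(\mu)&\simeq\frac{q(r)}A+\Big(\mu-\frac BA\Big)^2\,\frac{q(r)\Theta+\rho/(1-r)}{(\Theta+\rho)^2}.
\end{align*}
In particular, in a diffuse model $q_0\to q(r)$ and $\hat\sigma^{*2}/\sigma^{*2}\to1/m_1$ at the global minimum, and along the whole frontier if $\Theta\to\infty$.
\end{theorem}

In the Gaussian class, \eqref{eq:cavity}, \eqref{eq:derivative} and \eqref{eq:means} give the constants $X=1/(c(1-r))$ and $Y=X^2/(1-r)$. Diffuseness is then unnecessary, and $q(r)=1/(1-r)$. For $c=1$ and $\Theta\to\infty$ we recover the formulae of \cite{VCK}. For bounded $\Theta$ we recover the known correction due to the estimated means \cite{KS,EK1}.

\subsection{The Gaussian value as a lower bound}

Mourtada \cite{Mourtada} bounded the first inverse moment of a sample covariance matrix by leaving out one observation. To compare the second inverse moment with the first, we leave out two. Fix $\lambda>0$. Recall that $R_1$ is $R$ without the first observation, and let $R_0$ be $R$ without the first two. Put
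\[
u_t=\frac{R_0^{1/2}z_t}{1+z_t^\top R_0z_t}\quad(t=1,2),\qquad\Xi=\E\big[u_1u_1^\top\,\big|\,R_0\big].
\]
These vectors are bounded, and they are i.i.d.\ given $R_0$. We have $\Tr(R_1-\lambda R_1^2)=\sum_{t\ge2}|R_1z_t|^2$ and $R_1z_2=R_0^{1/2}u_2$. Exchangeability and the Cauchy--Schwarz inequality give
\[
\E\Tr(R_1-\lambda R_1^2)=(T-1)\,\E\Tr(R_0\Xi)\le(T-1)\big(\E\Tr R_0^2\big)^{1/2}\big(\E(u_1\cdot u_2)^2\big)^{1/2},
\]
because $\E\Tr\Xi^2=\E(u_1\cdot u_2)^2$. The upper left $2\times2$ block of $P$ is the inverse of the matrix $(\delta_{st}+z_s^\top R_0z_t)_{s,t\le2}$, whose determinant is at most the product of its diagonal entries. So $|u_1\cdot u_2|\le|P_{12}|$. From $P^2\preceq P$ we get $(T-1)\E P_{12}^2\le\E[P_{11}(1-P_{11})]$. Altogether,
\begin{equation}
\big(\E\Tr(R_1-\lambda R_1^2)\big)^2\le(T-1)\,\E\Tr R_0^2\ \E\big[P_{11}(1-P_{11})\big].
\end{equation}
This inequality uses only that the observations are i.i.d. Dividing by $N^2$, and letting $N\to\infty$ and then $\lambda\to0$, we find $rm_1^2\le m_2\,\E[g(1-g)]$. By \eqref{eq:means}, $\E[g(1-g)]=r(1-r)-\mathrm{Var}\,g$. If $\Pi\ne0$, then $1/g\overset d=1+\langle X\rangle_r$ is infinitely divisible with a nonzero L\'evy measure, so $g$ is not constant.

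\begin{theorem}\label{th:lower}
Under (A1) and (A2), for every $r\in(0,1)$,
\[
q(r)\ge\frac r{r(1-r)-\mathrm{Var}\,g}\ge\frac1{1-r}.
\]
The equality $q(r)=1/(1-r)$ holds if and only if $\Pi=0$.
\end{theorem}

The variable $1-g$ is the limiting leverage of a single observation. Any inequality between the leverages thus raises the error above its Gaussian value.

\subsection{The critical point}

Theorems \ref{th:frontier} and \ref{th:lower} place the critical point at $r=1$. We now show that the lower bound is sharp there. We may assume $\Pi\ne0$. Write $\varepsilon=1-r$. In this subsection $\varepsilon$ is small, and constants and limits refer to $\varepsilon\to0$ with $\psi$ fixed. For $0\le\lambda\le\varepsilon^2$ define
\[
\tilde X=\varepsilon X,\qquad\tilde g=g/\varepsilon,\qquad\omega_X=\varepsilon^2Y/X,\qquad\omega_g=\varepsilon^2h/g .
\]
We construct $(X,Y)$ and $(g,h)$, independently of each other, from the right sides of \eqref{eq:cavity} and \eqref{eq:derivative}. Then
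\begin{equation}
\omega_X=\varepsilon\tilde X+X\langle g\,\omega_g\rangle,\qquad\omega_g=g\langle X\omega_X\rangle_r.\label{eq:omega}
\end{equation}
At $\lambda=0$ we have $X\langle g\rangle=1$ and $g\langle X\rangle_r=1-g$. Each $\omega$ is thus almost a weighted average of copies of the other. We will show that this forces $\omega_g$ to be almost constant.

\emph{The scales.} Take $\lambda=0$, and let $\tau$ be a median of $g$, so that $0<\tau\le2\varepsilon$. By \eqref{eq:laplace},
\begin{equation}
\E e^{-s/(\tau X)}=e^{-\E\psi(sg/\tau)}\le e^{-\psi(s)/2},\qquad\E e^{-s\tau/g}=e^{-s\tau-r\E\psi(s\tau X)}.\label{eq:scales}
\end{equation}
By (A2), $e^{-\psi(s)}$ decays faster than any power. The first relation therefore bounds all moments of $\tau X$. At $s=1$ the left side of the second is at most $(1+e^{-1})/2$. So $\tau+\psi(\E\tau X)$ is bounded below, and hence so is $\E\tau X$. The Paley--Zygmund inequality gives $\Prob(\tau X\ge1/K)\ge1/K$. The second relation now bounds all moments of $g/\tau$, and in particular $\varepsilon\le K\tau$.

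For $\lambda\le\varepsilon^2$ we have $X(\lambda)\le X(0)$, and $\E\tilde g(\lambda)\le K$ by \eqref{eq:sumrule}. By \eqref{eq:laplace} and the concavity of $\psi$, both $\E e^{-s/\tilde X(\lambda)}$ and $\E e^{-s/\tilde g(\lambda)}$ are at least $e^{-s-\psi(Ks)}$, which tends to $1$ as $s\to0$. So $\tilde X$ and $\tilde g$ are bounded away from zero in probability. The second relation in \eqref{eq:scales} holds for every $\lambda$, and again bounds the moments of $\tilde g(\lambda)$. Thus $\tilde X$ and $\tilde g$ are tight in $(0,\infty)$ and have bounded moments of all orders, uniformly in $0\le\lambda\le\varepsilon^2$.

\emph{The index.} Mecke's formula applied to \eqref{eq:omega} gives
\begin{align}
\E\omega_g&=r\,\E[\omega_XF(Xg)],\qquad\E\omega_X=\varepsilon\E\tilde X+\E[\omega_gF(Xg)],\notag\\
\E[\tilde X\omega_X]&=\varepsilon\E\tilde X^2+\E[\omega_g\tilde XW(Xg)].\label{eq:m2}
\end{align}
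For every $\eta>0$ there is a $K_\eta$ with $W(t)\le F(t)\le\eta+K_\eta t$. Also $Xg=\tilde X\tilde g$, and $\E[\tilde g\omega_g]=\varepsilon\E h\le\varepsilon m_1\le K$. By independence,
\[
\E\omega_g\le K\,\E[(1+\tilde X)\omega_X],\qquad\E[(1+\tilde X)\omega_X]\le K\eta\,\E\omega_g+K'_\eta .
\]
For $\lambda>0$ we have $h\le g/\lambda$, so $\E\omega_g$ is finite. Choosing $\eta$ small, we conclude that both expectations are bounded. By Fatou's lemma this remains true at $\lambda=0$, where we work from now on:
\begin{equation}
\E\omega_g\le K,\qquad\varepsilon^3m_2=\E[\tilde X\omega_X]\le K.\label{eq:index}
\end{equation}

We also need uniform integrability. As $g(\lambda)$ is concave,
\[
\tilde g\,\omega_g=\varepsilon h\ge\frac{\tilde g(\eta\varepsilon^2)-\tilde g(0)}\eta,\qquad0<\eta\le1 .
\]
By \eqref{eq:sumrule} and \eqref{eq:means}, the difference of the two sides has mean $\varepsilon r\,(m_1-\E X(\eta\varepsilon^2))\le\eta\varepsilon^3m_2\le K\eta$. For fixed $\eta$ the right side is bounded in $L^2$. Hence $\tilde g\omega_g$ is uniformly integrable. So is $\omega_g\tilde XW(Xg)$, because it is at most $\eta\tilde X\omega_g+K_\eta\tilde X^2\tilde g\omega_g$.

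\emph{The amplitude.} Let $f(t)=1-e^{-t}$, and define
\[
f_X=X\langle gf(\omega_g)\rangle,\qquad f_g=g\langle Xf(\omega_X)\rangle_r,
\]
with the same points and copies as in \eqref{eq:omega}. Both lie in $[0,1]$. Apply \eqref{eq:mecke} with $\varrho=0$ to the variable $g(1+\theta f(\omega_g))$, for which $G=X/(1+\theta f_X)$. Apply its version for $\langle\cdot\rangle_r$ with $\varrho=1$ to $X(1+\theta f(\omega_X))$, for which $G=g/(1+\theta f_g)$. We may differentiate at $\theta=0+$, since the derivatives of the integrands are at most $K\psi(2Xg)$. This gives
\[
\E\big[W(Xg)\,(f(\omega_g)-f_X)\big]=0,\qquad r\,\E\big[W(Xg)\,(f(\omega_X)-f_g)\big]=\E[gf_g]\le\varepsilon .
\]
The function $f$ is increasing and concave, and $f(0)=0$. By \eqref{eq:omega} and Jensen's inequality, $f(\omega_X)\ge f_X$ and $f(\omega_g)\ge f_g$. Combining these facts,
\[
0\le\E\big[W(Xg)\,(f(\omega_X)-f_X)\big]\le\varepsilon/r .
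\]
Since $W(Xg)$ is bounded away from zero in probability, $f(\omega_X)-f_X\to0$ in probability.

Fix a compact interval in $(0,\infty)$ of positive $\Pi$-measure. Condition on the event that it contains exactly two of the points used to construct $X$, say $\xi_1$ and $\xi_2$. This event has a fixed positive probability. The two points carry independent copies $(g_n,\omega_n)$ of $(g,\omega_g)$. Their weights $\pi_n=X\xi_ng_n$ in the average $X\langle g\,\cdot\,\rangle$ are bounded away from zero in probability. Applying Jensen's inequality to these two points first, we get
\[
f(\omega_X)-f_X\ge\tfrac12\,\pi_1\pi_2\,e^{-\max(\omega_1,\omega_2)}(\omega_1-\omega_2)^2 .
\]
The $\omega_n$ are tight by \eqref{eq:index}, so $\omega_1-\omega_2\to0$ in probability. If $\bar\omega$ is a median of $\omega_g$, it follows that $\bar\omega$ is bounded and $\omega_g-\bar\omega\to0$ in probability.

By uniform integrability and \eqref{eq:means}, $r\varepsilon m_1=\E[\tilde g\omega_g]=\bar\omega+o(1)$. By Mecke's formula, $\E[\tilde XW(Xg)]=\E[\tilde X\,X\langle g\rangle]=\varepsilon m_1$. So \eqref{eq:m2} becomes
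\[
\varepsilon^3m_2=\bar\omega\,\varepsilon m_1+o(1)=(\varepsilon m_1)^2+o(1).
\]
As $\varepsilon m_1=\E\tilde X$ is bounded above and below, we arrive at the following result.

\begin{theorem}\label{th:critical}
For every $\psi$ arising under (A1) and (A2),
\[
\lim_{r\to1}\,(1-r)\,q(r)=1 .
\]
As $r\to1$, the in-sample factor $1/m_1$ stays between two positive multiples of $1-r$.
\end{theorem}

\subsection{Power-law tails}\label{sec:stable}

For $\psi(s)=s^\nu$ with $\nu=\alpha/2\in(0,1]$, the cavity equations reduce to scalar ones, as in \cite{CB,BDG}. Let $\Lambda$ be the positive variable with $\E e^{-s\Lambda}=e^{-s^\nu}$. Put $\beta=2/\alpha$ and
\[
\varphi(u)=\int_0^\infty e^{-t-ut^\beta}dt,\qquad\kappa=\frac{\Gamma(1+2\beta)}{2\,\Gamma(1+\beta)^2}.
\]
The function $\varphi$ decreases from $1$ to $0$ on $[0,\infty)$. Writing negative powers as Laplace integrals, we find
\begin{equation}
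\E\frac u{u+\Lambda}=1-\varphi(u),\qquad\E(u+\Lambda)^{-\nu}=\frac{\varphi(u)}{\Gamma(1+\nu)}.\label{eq:phi}
\end{equation}
By \eqref{eq:laplace} and \eqref{eq:cavity}, at a fixed $\lambda>0$ we have $1/X(\lambda)\overset d=\lambda+\tau\Lambda$ and $1/g(\lambda)\overset d=1+\Lambda/u$ for some positive $\tau$ and $u$, where $\tau^\nu=\E g(\lambda)^\nu$. With $p=\lambda/\tau$, equations \eqref{eq:phi} and \eqref{eq:sumrule} give
\[
\E X(\lambda)=\frac{1-\varphi(p)}{p\,\tau},\qquad\varphi(u)=r\varphi(p),\qquad\tau=u\Big(\frac{r\varphi(p)}{\Gamma(1+\nu)}\Big)^\beta .
\]
As $\lambda\to0$ we have $1-\varphi(p)=\lambda\E X(\lambda)\to0$. So $p\to0$, $u$ tends to the root $u_r$ of $\varphi(u_r)=r$, and $\tau$ tends to $\tau_0=u_r(r/\Gamma(1+\nu))^\beta$. In terms of $x=\Gamma(1+\beta)p$,
\[
1-\varphi(p)=x-\kappa x^2+O(x^3),\qquad\frac\tau{\tau_0}=1+x\Big(\frac r{u_r|\varphi'(u_r)|}-\beta\Big)+O(x^2).
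\]
Hence $m_1=\Gamma(1+\beta)/\tau_0$ and $x=\lambda m_1(1+o(1))$. Comparison with $\E X(\lambda)=m_1\big(1-\lambda m_1q(r)+o(\lambda)\big)$ gives $q(r)$.

\begin{theorem}\label{th:stable}
Let the factors have a fixed symmetric law in the domain of attraction of a stable law of index $\alpha\in(0,2]$, normalized as in Sec.~2, and let $\varphi(u_r)=r$. Then
\begin{equation}
q(r)=\frac r{u_r|\varphi'(u_r)|}+\frac{\Gamma(1+4/\alpha)}{2\,\Gamma(1+2/\alpha)^2}-\frac2\alpha,\qquad\frac1{m_1}=\frac{u_r}{\Gamma(1+2/\alpha)}\Big(\frac r{\Gamma(1+\alpha/2)}\Big)^{2/\alpha}.\label{eq:stable}
\end{equation}
\end{theorem}

For $\alpha=2$ we have $\varphi(u)=1/(1+u)$, and the two expressions become $1/(1-r)$ and $1-r$. For Cauchy factors and $r=1/2$ the error is about $4.2$, against the Gaussian value $2$. Expanding $\varphi$ at the origin gives
\[
q(r)=\frac1{1-r}+2\kappa-\beta-1+O(1-r),
\]
in agreement with Theorem \ref{th:critical}. The tail index first appears in the constant term.

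A model that is not diffuse behaves differently. Suppose that all assets have the same loading on the first factor, so that $a=\pm(1,0,\dots,0)^\top$. By \eqref{eq:global} and \eqref{eq:derivative}, $q_0$ at the global minimum converges in law to
\[
1+\langle h\rangle\overset d=1+(\E h^\nu)^{1/\nu}\Lambda .
\]
For $\alpha<2$ this limit is random and has infinite mean.

\subsection{The range of validity of the Gaussian formula}

The last example leads to a converse that needs neither (A1) nor (A2). Let $U$ be any symmetric variable that is not identically zero, and $z=U/\ell_N$. At the global minimum $q_0$ does not depend on $\ell_N$, and we choose it so that $\psi_N(1)=r/16$. Take $a=(1,0,\dots,0)^\top$. Suppose that the estimated optimum is unique with probability tending to one, and that $q_0\to1/(1-r)$ in probability.

Let $Z_c=Z'(I-ee^\top)$. Uniqueness means that $Z_c$ has rank $N-1$. The problem is then the regression of $\zeta$ on the rows of $Z_c$, so
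\[
q_0=1+\zeta^\top H\zeta,
\]
where $H$ is the pseudoinverse of $Z_c^\top Z_c$. This matrix is independent of $\zeta$.

We first bound $H_{11}$ from below. Let $Q$ be the projection onto the row space of $Z_c$, and $x=(1,-1,0,\dots,0)^\top$. Exchangeability and $Qe=0$ give $\E\,x^\top Qx=2\,\E\Tr Q/(T-1)\to2r$. As $x^\top Qx\le2$, we have $x^\top Qx\ge r$ with probability at least $r/2-o(1)$. By \eqref{eq:tail}, a column of $Z$ has norm larger than $1$ with probability at most $r/8$. So $|Z_cx|=|Z'x|\le2$ except with probability $r/4$. By the Cauchy--Schwarz inequality,
\[
(x^\top Qx)^2\le x^\top Hx\,|Z_cx|^2\le2(H_{11}+H_{22})\,|Z_cx|^2 .
\]
Therefore $\Prob(H_{11}\ge r^2/16)\ge r/8-o(1)$.

Fix $\delta\in(0,1)$, and call a vector $\zeta$ bad if $|\zeta^\top H\zeta-r/(1-r)|>r^2\delta^2/64$. This has probability $o(1)$. By \eqref{eq:tail}, the number $n_\delta$ of indices with $|\zeta_t|>\delta$ has a bounded second moment. Exchangeability gives
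\[
\Prob(\zeta\text{ is bad},\ |\zeta_1|>\delta)=\frac1T\,\E[n_\delta\one_{\text{bad}}]=o(1/T).
\]
Let $\tilde\zeta_1$ be an independent copy of $\zeta_1$. Consider the four vectors obtained from $\zeta$ by putting $\pm\zeta_1$ and $\pm\tilde\zeta_1$ in the first place. By symmetry and independence, the probability that $|\zeta_1|>\delta$ and one of the four is bad is $o(1/T)$. If none is bad, we add the two quadratic forms containing $\pm\zeta_1$ and subtract the other two, and find
\[
2H_{11}(\zeta_1^2-\tilde\zeta_1^2)\le r^2\delta^2/16 .
\]
This is impossible when $|\zeta_1|>\delta$, $|\tilde\zeta_1|\le\delta/2$ and $H_{11}\ge r^2/16$. These three events are independent, and the last two have probabilities bounded below. Hence $T\,\Prob(|z|>\delta)\to0$ for every $\delta$.

Together with $\psi_N(1)=r/16$, this gives $T\,\E[z^2\one_{|z|\le1}]\to r/16$. By the Lindeberg--Feller theorem, a sum of $n$ independent copies of $U$, divided by $\ell_N$, is asymptotically normal with variance $r/16$ whenever $n/T\to1$. The choice $N=\lfloor rn\rfloor$ covers all large $n$, so $U$ is attracted to the normal law. The opposite implication is the case $\alpha=2$ of Theorem \ref{th:frontier}.

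\begin{theorem}\label{th:iff}
Let the factors have a fixed nondegenerate symmetric law, and let $0<r<1$. The following are equivalent.
\begin{itemize}
\item[(i)] For every sequence of invertible matrices $D$, the estimated global minimum is unique with probability tending to one, and $q_0\to1/(1-r)$ in probability.
\item[(ii)] The law of the factors belongs to the domain of attraction of the normal law.
\end{itemize}
\end{theorem}

For example, the Gaussian formula holds for Student factors with two degrees of freedom, whose variance is infinite. It fails for any smaller number of degrees of freedom.

\section{Summary}

We have determined the estimation error of the Markowitz problem for independent symmetric factors with jumps or power-law tails, for an arbitrary covariance matrix and along the whole efficient frontier. The features of the Gaussian solution of \cite{VCK} turn out to have different ranges of validity. For a fixed symmetric distribution, the formula $1/(1-r)$ holds for all covariance matrices exactly in the domain of attraction of the normal law. Outside the Gaussian class, self-averaging and independence of the covariance matrix survive in diffuse models, where the error is strictly larger than the Gaussian one. The critical point, the index and the amplitude of the divergence are the same for all diffuse models satisfying (A1) and (A2). The in-sample variance vanishes linearly at the critical point in all of them.

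We have used the symmetry of the factors throughout, and we make no claim for skewed distributions with infinite variance. We have not determined the weakest form of (A2) that keeps the critical point at $r=1$. The window $T-N=o(N)$ is also outside the scope of our results.

\end{document}
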